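# One score identity gives the optimality of the cortical critical power law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tatsukawa and Teramae found that the small-noise Fisher information of a power-law population code is constant throughout the non-differentiable regime, so that a small energetic cost makes the critical exponent $1+2/D$ optimal. Their derivation replaces the response distribution by a Gaussian, inverts its covariance and differentiates the resulting log-likelihood twice. Here we obtain the result by differentiating the exact distribution once, in two ways, and adding the outcomes. The argument is the same for every input dimension $D$, inverts no matrix, and controls the error of the small-noise formula. A single ratio then settles the energy-information trade-off and corrects the stated range of admissible energy weights.

## I. Introduction

The covariance eigenspectrum of stimulus responses in the visual cortex decays approximately as $n^{-\alpha}$. For $D$-dimensional stimuli the exponent lies near $\alpha_c=1+2/D$, the border of differentiability of the neural manifold [1]. What does a population of neurons gain by working at this border?

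Tatsukawa and Teramae answered this question for a Fourier code with small input noise and small neural noise [2]. (The work was published as Ref. [3]; our comparisons refer to the preprint.) They approximate the response by a Gaussian, relate its covariance to the susceptibility of the response, find eigenvectors and the inverse of that covariance, and differentiate the log-likelihood while discarding higher-order terms. For $D>1$ they repeat the calculation with complex Gaussian variables.

The closest earlier result is that of Moreno-Bote et al. [4]. By a rank-one matrix inversion, they showed that differential correlations of strength $c$ reduce the linear Fisher information from $I_0$ to $I_0/(1+cI_0)$. That formula shortens the algebra of Ref. [2], but it starts from the same approximate covariance, and it leaves open whether the linear information equals the Fisher information of the actual code. Codes with shared input noise were also analyzed, in a Bayesian setting, in Ref. [5].

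Here we bypass the covariance of the response. The idea comes from Blachman's proof [6] of Stam's inequality [7]: write one score as a conditional mean in two ways and take a weighted sum. Our observation is that the resulting inequality applies to the nonlinear Fourier code and becomes an equality at small noise. We use it to prove the main result of Ref. [2]:

- (i) the Fisher information is given by a generalized harmonic sum;
- (ii) for large populations it is constant up to $\alpha_c$, has its only kink there, and decreases afterwards;
- (iii) a small energetic cost makes $\alpha_c$ the unique optimum.

The proof consists of Secs. II A–C and Supplemental Secs. I and II. The remaining sections give extensions on which it does not depend.

## II. Results

### A. The power-law code and its Fisher information

We use the model of Ref. [2]. The response to a stimulus $\theta\in\mathbb R^D$ is

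$$
r=f(\theta+\eta)+\xi . \tag{1}
$$

All noise components are independent centered Gaussian variables. The input noise $\eta_i$ has variance $\sigma_i^2>0$, and each component of the neural noise $\xi$ has variance $\sigma_0^2>0$. By *small noise* we mean that $\sigma_0,\ldots,\sigma_D$ are fixed multiples of a parameter $\epsilon\to0$.

For $D=1$, the vector $f(\theta)$ consists of the pairs $n^{-\alpha/2}(\cos n\theta,\sin n\theta)$ with $n=1,\ldots,N$. In general it consists of finitely many pairs $a_k(\cos k\cdot\theta,\sin k\cdot\theta)$, with the wave vectors $k$ and $-k$ identified. The wave vectors and amplitudes are symmetric under sign changes and permutations of the coordinates. Hence, at every stimulus, the susceptibilities $\mu_i=\partial f/\partial\theta_i$ satisfy

$$
\mu_i\cdot\mu_j=\sum_k a_k^2k_ik_j=G\,\delta_{ij},
\qquad G=\frac1D\sum_k a_k^2|k|^2 . \tag{2}
$$

In the power-law code, the modes of rank $n=1,\ldots,N$ have total power $\sum a_k^2=n^{-\alpha}$. Their wavenumber is given by $n=V_D|k|^D/2^D$, where $V_D=\pi^{D/2}/\Gamma(D/2+1)$. Thus

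$$
G=\frac{H_N(\alpha-2/D)}{c_D},\qquad
H_N(x)=\sum_{n=1}^N n^{-x},\qquad c_D=\frac{DV_D^{2/D}}4 . \tag{3}
$$

For $D>1$, this rule is the continuum counting of modes by which Ref. [2] obtains its closed form. Supplemental Sec. IV treats integer wave vectors with their exact ranks.

Let $p(r;\theta)$ be the exact density of (1), and let $\langle\cdot\rangle$ denote the noise average at fixed $\theta$. The score and the Fisher information are

$$
S_i=\frac{\partial\log p(r;\theta)}{\partial\theta_i},\qquad I_{ij}=\langle S_iS_j\rangle .
$$

### B. Effective input noise and the score identity

The part of the neural noise that lies along the manifold acts as an additional error in the stimulus. We therefore define the effective input noise

$$
w_i=\eta_i+\frac{\mu_i(\theta+\eta)\cdot\xi}{G}.
$$

Averaging first over $\xi$ and using (2) gives

$$
\langle w_iw_j\rangle=v_i\delta_{ij},\qquad v_i=\sigma_i^2+\frac{\sigma_0^2}{G}. \tag{4}
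$$

At any noise level, the score is the conditional mean of this noise divided by its variance:

$$
S_i=\frac{\langle w_i\mid r\rangle}{v_i}. \tag{5}
$$

At small noise the response determines $w_i$ up to second order, so the information is $1/v_i$ to leading order (see Supplemental Sec. I for the proof of both facts). The precise form of **statement (i)** is

$$
I_{ij}=\frac{\delta_{ij}}{v_i}-R_{ij}
=\frac{H_N(\alpha-2/D)}{c_D\sigma_0^2+\sigma_i^2H_N(\alpha-2/D)}\,\delta_{ij}-R_{ij}. \tag{6}
$$

Here $R$ is positive semidefinite and, for fixed $N$ and $\alpha$, stays bounded as $\epsilon\to0$. The main term is of order $\epsilon^{-2}$.

Write $\zeta(x)=\sum_{n\ge1}n^{-x}$, with the value $+\infty$ for $x\le1$. As $N\to\infty$, the $i$th diagonal entry of the main term tends to

$$
I_D(\alpha)=\left[\sigma_i^2+\frac{c_D\sigma_0^2}{\zeta(\alpha-2/D)}\right]^{-1}. \tag{7}
$$

We have $c_1=1$, and Stirling's formula gives $c_D\to e\pi/2$ as $D\to\infty$. Equations (6) and (7) therefore contain Eqs. (7)–(10) of Ref. [2].

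For $\alpha\le\alpha_c$ the series diverges, so $I_D(\alpha)=1/\sigma_i^2$. For the other side, fix $i$ and put $s=\sigma_i^2$ and $b=c_D\sigma_0^2$. By (7), the information loss $L(t)=I_D(\alpha_c)-I_D(\alpha_c+t)$ at $t>0$ obeys

$$
\frac1{L(t)}=s+\frac{s^2}{b}\,\zeta(1+t),
\qquad \frac1t<\zeta(1+t)<1+\frac1t , \tag{8}
$$

where the inequalities come from the integral test. Hence $L$ is smooth and strictly increasing, and $L(t)/t\to b/s^2$ as $t\to0$. This proves **statement (ii)**: $I_D$ is continuous, constant for $\alpha\le\alpha_c$ and strictly decreasing for $\alpha>\alpha_c$. Its derivative jumps only at $\alpha_c$, from $0$ to $-b/s^2$.

### C. The energy-information trade-off selects the critical exponent

The energetic cost is the total power $\zeta(\alpha)$, and the performance measure of Ref. [2] is

$$
J_D(\alpha)=I_D(\alpha)-\gamma\,\zeta(\alpha),\qquad\gamma>0 .
$$

Lowering the exponent from $\alpha_c$ costs energy and gains no information. Raising it by $t$ loses the information $L(t)$ and saves the energy $\Delta(t)=\zeta(\alpha_c)-\zeta(\alpha_c+t)$. The optimum is therefore decided by

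$$
\gamma_*=\inf_{t>0}\frac{L(t)}{\Delta(t)} .
$$

**Statement (iii)** is that $\alpha_c$ is the unique global maximizer of $J_D$ for $0<\gamma<\gamma_*$, and is not a global maximizer for $\gamma>\gamma_*$. The threshold is positive and is known explicitly within a factor of two (see Supplemental Sec. II):

$$
\left(\frac1{\gamma_c}+\frac1{\gamma_\infty}\right)^{-1}\le\gamma_*\le\min(\gamma_c,\gamma_\infty), \tag{9}
$$

$$
\gamma_c=\frac{b}{s^2|\zeta'(\alpha_c)|},\qquad
\gamma_\infty=\frac{b}{s(s+b)\,[\zeta(\alpha_c)-1]} .
$$

In addition, $\alpha_c$ is a strict local maximizer for all $0<\gamma<\gamma_c$.

The supplement of Ref. [2] asserts global optimality for all $\gamma<\gamma_c$, which is false in general. Take $D=1$ and $\sigma_0=\sigma_1=\sigma$, so that $\gamma_c\approx5.05/\sigma^2$. For $\gamma=3/\sigma^2$ we find $J_1(3)\approx-2.606/\sigma^2$, whereas $J_1(\alpha)\to-2.5/\sigma^2$ as $\alpha\to\infty$.

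The values plotted in Ref. [2], namely $\sigma_0=\sigma_i$ and $\gamma=\gamma_c/10$, are covered by (9) for every $D$. Indeed, $\Gamma(x+1)\ge(x/e)^x$ gives $c_D\le e\pi/2$, and termwise comparison gives $|\zeta'|\ge(\zeta-1)\ln2$. Hence $\gamma_c/\gamma_\infty\le(1+e\pi/2)/\ln2<8$, and $\gamma_*>\gamma_c/9$.

### D. The order of the limits does not matter

Equation (7) takes the small-noise limit before $N\to\infty$, as does Ref. [2]. The manifold, however, becomes non-differentiable only at $N=\infty$, where it cannot be linearized. The sign of $R$ in (6) resolves this difficulty. The exact information is asymptotic to (7) when $\epsilon\to0$ and $N\to\infty$ in any manner, including $N\to\infty$ first. For $\gamma$ a fixed fraction of $\gamma_*$, any exponent that is optimal for the exact information of the infinite population tends to $\alpha_c$ as $\epsilon\to0$ (see Supplemental Sec. III).

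## III. Discussion

The optimality of the critical power law rests on the addition of two variances in (4). Referred to the input, the neural noise has variance $\sigma_0^2/G$. In a large population this vanishes exactly when $\alpha\le\alpha_c$, and the critical code is the cheapest one for which it does.

The identity (5) replaces the Gaussian approximation, the eigenvector calculation, the matrix inverse, the second derivative of the likelihood and the separate treatment of $D>1$. Its derivation uses only (2) and the smoothness of $f$, so it also applies to other receptive fields with orthogonal susceptibilities of constant length.

The small-noise assumption of Ref. [2] cannot be dropped. For $D=1$ the response depends on $\eta$ only modulo $2\pi$. By (S1) below, the information is then at most $\sigma_1^{-4}\operatorname{Var}\langle\eta\mid\eta\bmod2\pi\rangle<\sigma_1^{-2}$ for every $N$. At fixed noise, (7) is thus an upper bound and not an identity.

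---

# Supplemental Material

## I. Derivation of the Fisher information for any input dimension

We prove (5) and (6). With $p_\eta$ and $p_\xi$ the Gaussian noise densities,

$$
p(r;\theta)=\int d\phi\;p_\eta(\phi-\theta)\,p_\xi\big(r-f(\phi)\big)
=\int d\eta\;p_\eta(\eta)\,p_\xi\big(r-f(\theta+\eta)\big).
$$

We may differentiate under either integral, because the densities are Gaussian and $f$ has bounded derivatives. The derivative in $\theta_i$ multiplies the first integrand by $(\phi_i-\theta_i)/\sigma_i^2=\eta_i/\sigma_i^2$, and the second by $\mu_i(\theta+\eta)\cdot\xi/\sigma_0^2$. Dividing by $p(r;\theta)$ and using Bayes' rule gives

$$
\sigma_i^2S_i=\langle\eta_i\mid r\rangle,\qquad
\sigma_0^2S_i=\langle\mu_i(\theta+\eta)\cdot\xi\mid r\rangle . \tag{S1}
$$

The first equation plus $1/G$ times the second is (5).

The residual $e_i=w_i-\langle w_i\mid r\rangle$ is orthogonal to every square-integrable function of $r$. Inserting $w_i=v_iS_i+e_i$ into (4) therefore gives

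$$
v_i\delta_{ij}=v_iv_jI_{ij}+\langle e_ie_j\rangle ,
$$

a form of the missing-information principle [8]. This is (6), with the positive semidefinite remainder $R_{ij}=\langle e_ie_j\rangle/(v_iv_j)$.

It remains to bound $R$. Since $f$ has bounded second derivatives,

$$
r-f(\theta)=\sum_j\mu_j(\theta)\eta_j+\xi+O(|\eta|^2),\qquad
\mu_i(\theta+\eta)=\mu_i(\theta)+O(|\eta|), \tag{S2}
$$

for all $\eta$, with constants depending only on $f$. By (2),

$$
w_i=\frac{\mu_i(\theta)\cdot\big(r-f(\theta)\big)}{G}+O\big(|\eta|^2+|\eta||\xi|\big).
$$

The first term is a function of $r$, and the conditional mean is the best mean-square approximation among such functions. Hence $\langle e_i^2\rangle=O(\epsilon^4)$. Each $v_i$ is a positive constant times $\epsilon^2$, so the Cauchy–Schwarz inequality gives $R_{ij}=O(1)$. ∎

The proof does not use the fluctuation-dissipation relation of Ref. [2]. That relation follows by taking the covariance in (S2): $\operatorname{Cov}(r)=\sigma_0^2\mathbb 1+\sum_j\sigma_j^2\mu_j\mu_j^\top+O(\epsilon^3)$.

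## II. Derivation of the admissible range of the energy weight

We prove statement (iii). For $\alpha<\alpha_c$, we have $I_D(\alpha)=I_D(\alpha_c)$ and $\zeta(\alpha)>\zeta(\alpha_c)$, so $J_D(\alpha)<J_D(\alpha_c)$. For $t>0$,

$$
J_D(\alpha_c)-J_D(\alpha_c+t)=L(t)-\gamma\Delta(t),
$$

which shows that $\gamma_*$ is the threshold for global optimality.

By (8), the ratio $L/\Delta$ tends to $\gamma_c$ as $t\to0$ and to $\gamma_\infty$ as $t\to\infty$. This gives the upper bound in (9), and strict local optimality for $\gamma<\gamma_c$.

Since $\zeta$ is convex and exceeds one, $\Delta(t)\le t|\zeta'(\alpha_c)|$ and $\Delta(t)\le\zeta(\alpha_c)-1$. Using (8) again,

$$
\frac{\Delta(t)}{L(t)}\le\frac{s^2}{b}\,\frac{\Delta(t)}{t}+\Big(s+\frac{s^2}{b}\Big)\Delta(t)
\le\frac1{\gamma_c}+\frac1{\gamma_\infty},
$$

which is the lower bound in (9). ∎

The same ratio handles any other strictly decreasing cost that is finite at $\alpha_c$. By (8), $L(t)$ lies between two positive multiples of $\min(t,1)$. Such a cost therefore makes $\alpha_c$ optimal for all small $\gamma$ exactly when its saving satisfies $\Delta(t)\le C\min(t,1)$ for some constant $C$.

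## III. Exchange of the small-noise and large-population limits

We prove the claims of Sec. II D. The argument makes precise the remark in Ref. [2] that the low frequencies remain usable on a fractal manifold.

Let $I^{(N)}$ be the exact information matrix with $N$ ranks, and let $\mathcal I$ be the diagonal matrix with entries (7). By the first equation of (S1), the score of the first $K\le N$ ranks is the conditional mean of the full score given their responses. Thus $I^{(K)}\preceq I^{(N)}$ as quadratic forms, which is the data processing inequality [9]. Also $I^{(N)}\preceq\mathcal I$, by (6). Hence the monotone limit $I^{(\infty)}$ exists, and

$$
\epsilon^2I^{(K)}\preceq\epsilon^2I^{(N)}\preceq\epsilon^2\mathcal I\qquad(K\le N\le\infty).
$$

The right side does not depend on $\epsilon$. By (6), the left side tends to it when $\epsilon\to0$ and then $K\to\infty$. Therefore $\epsilon^2(I^{(N)}-\mathcal I)\to0$ as $\epsilon\to0$ and $N\to\infty$ in any manner.

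Now fix $\theta$ and $i$, and let $\gamma=\kappa\gamma_*$ with $0<\kappa<1$ fixed. The exact performance is $\tilde J=I^{(\infty)}_{ii}-\gamma\zeta\le J_D$. Any exponent $\alpha_\epsilon$ with $\tilde J(\alpha_\epsilon)\ge\tilde J(\alpha_c)$ satisfies

$$
J_D(\alpha_\epsilon)\ge\tilde J(\alpha_c)=J_D(\alpha_c)-o(\epsilon^{-2}).
$$

On the other hand, for $|\alpha-\alpha_c|\ge\delta>0$, the preceding section gives

$$
J_D(\alpha_c)-J_D(\alpha)\ge\min\big\{\gamma[\zeta(\alpha_c-\delta)-\zeta(\alpha_c)],\;(1-\kappa)L(\delta)\big\}.
$$

The right side is a positive constant times $\epsilon^{-2}$. Hence $\alpha_\epsilon\to\alpha_c$. ∎

## IV. Integer wave vectors with exact ranks

Before passing to the continuum counting, Ref. [2] uses integer wave vectors $k\ne0$. The rank $n(k)\le N$ is the number of $h\in\mathbb Z_{\ge0}^D$ with $|h|<|k|$. In real coordinates, that model is (1) with $a_k^2=2^{1-D}n(k)^{-\alpha}$ for each pair $\pm k$. Equation (2) holds, so Supplemental Sec. I gives $I_{ij}=\delta_{ij}/v_i-R_{ij}$ without change. As $N\to\infty$, $G$ increases to

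$$
G(\alpha)=\frac1{D\,2^D}\sum_{k\in\mathbb Z^D\setminus\{0\}}|k|^2\,n(k)^{-\alpha}.
$$

The number of lattice points in a large ball, or in one orthant of it, is asymptotic to the volume. Order the vectors $k$ by length and cut the list into blocks of $2^D$. In the $m$th block, $n(k)\sim m$ and $|k|^2\sim4(m/V_D)^{2/D}$ as $m\to\infty$. That block contributes $(1+o(1))\,m^{2/D-\alpha}/c_D$ to $G(\alpha)$, uniformly for bounded $\alpha$.

It follows that $G(\alpha)=\infty$ exactly when $\alpha\le\alpha_c$, and that $t\,c_DG(\alpha_c+t)\to1$ as $t\to0^+$. Above $\alpha_c$, $G$ is a convergent nonconstant Dirichlet series with nonnegative coefficients, so it is smooth and strictly decreasing.

The identity in (8) now holds with $c_DG(\alpha_c+t)$ in place of $\zeta(1+t)$. Thus $L$ is again smooth and strictly increasing, with $L(t)/t\to b/s^2$. The plateau, the jump of the derivative and the local threshold $\gamma_c$ are therefore unchanged. Finally, $L(t)$ is at least a positive multiple of $\min(t,1)$, so $\gamma_*>0$, and $\alpha_c$ is the unique global optimum for $0<\gamma<\gamma_*$. ∎
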